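# Optimal rates for testing the equality of conditional variance functions in many small samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well the conditional variance functions of $k$ location-scale regression models can be compared when $k\to\infty$ and each population supplies a fixed number $n\ge6$ of observations. Every population has its own unknown regression function, covariate density and error law. We assume that the regression functions, variance functions and covariate densities have two uniformly bounded derivatives, that the last two are bounded away from zero, and that the errors have bounded sixth moments. The minimax separation rate in $L_2$ is then $k^{-3/14}$, up to logarithmic factors. It becomes $k^{-2/9}$ if the regression functions are known, and $k^{-4/19}$ if the error laws may depend on the covariate. The three rates are obtained for every integer order of smoothness $s\ge2$. The main lower bound hides a difference of variances behind oscillations, on a cascade of scales, that imitate skewed errors.

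**Key Words:** Conditional variance; cubic functionals; incidental parameters; location-scale model; many populations; minimax testing.

## 1 Introduction

In longitudinal studies and in quality control, variability often has to be compared across many subjects or batches, each observed only a few times; see, for example, Hedeker et al. (2008). The mean of each unit is then an incidental parameter in the sense of Neyman and Scott (1948). When a covariate is present, that parameter is a whole curve. In this paper we find how much these curves limit the comparison of variances.

For $1\le j\le k$, let $(X_{jl},Y_{jl})$, $1\le l\le n$, be independent observations from
$$Y_j=m_j(X_j)+\sigma_j(X_j)\varepsilon_j,\tag{1}$$
the $k$ samples being independent. The null hypothesis is $H_0:\sigma_1^2=\dots=\sigma_k^2$, with the common function unknown. Departures from it are measured by
$$\Delta^2=\frac1k\sum_{j=1}^k\int_0^1(\sigma_j^2-\bar\sigma^2)^2,\qquad \bar\sigma^2=\frac1k\sum_{j=1}^k\sigma_j^2 .$$
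Fix an integer $s\ge2$ and a constant $B\ge16$, and put $\|g\|_{(s)}=\max_{0\le i\le s}\sup|g^{(i)}|$.

**Assumption A.** For $1\le j\le k$:

- (i) $X_j$ has a density $f_j$ on $[0,1]$;
- (ii) $f_j$, $m_j$ and $\sigma_j^2$ are $s$ times continuously differentiable, with $\|\cdot\|_{(s)}\le B$;
- (iii) $f_j\ge1/B$ and $\sigma_j^2\ge1/B$;
- (iv) $E(\varepsilon_j|X_j)=0$, $E(\varepsilon_j^2|X_j)=1$ and $E(\varepsilon_j^6|X_j)\le B$.

We consider three nested models.

- $\mathcal P_4$: Assumption A holds.
- $\mathcal P_3$: in addition, $\varepsilon_j$ is independent of $X_j$.
- $\mathcal P_2$: in addition to both, the $m_j$ are known, and we take $m_j=0$.

Pardo-Fernández, Jiménez-Gamero and El Ghouch (2015) proposed six tests of $H_0$ based on distributions of residuals. With $s=2$, $\mathcal P_3$ is their model, with uniform bounds and six error moments in place of four. They keep $k$ fixed and let the samples grow, so that each $m_j$ can be estimated. We ask how far any test can go in that model when $k$ grows instead.

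Tests for many populations without covariates were studied by Akritas and Papadatos (2004) for means, by Zhan and Hart (2014) for densities and by Jiménez-Gamero et al. (2025) for variances. The closest minimax results concern a single regression. Wang et al. (2008) and Shen et al. (2020) treat estimation of the variance function, and Kotekal and Kundu (2025) treat tests of homoscedasticity. Aronow and Lopatto (2026) and Dobriban et al. (2026) treat a constant variance with multivariate covariates. For a scalar covariate, the rates in this literature are unaffected by the regression function once its smoothness exceeds $1/4$. We know of no minimax result for the present problem, where the regression functions turn out to change the exponent for every $s\ge2$.

Let
$$\mathcal R_d(\rho)=\inf_\psi\Big\{\sup_{\mathcal P_d,\ \Delta=0}E\psi+\sup_{\mathcal P_d,\ \Delta\ge\rho}E(1-\psi)\Big\},\qquad r_d=k^{-ds/(4ds+2d-2)},$$
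where the infimum is over all tests, possibly randomized.

**Theorem 1** *Let $s\ge2$ and $n\ge6$ be fixed integers and let $d\in\{2,3,4\}$. As $k\to\infty$,*
$$\mathcal R_d\big(r_d(\log k)^{3}\big)\to0\qquad\text{and}\qquad\mathcal R_d\big(r_d(\log k)^{-3}\big)\to1 .$$

| Model | Rate | Rate for $s=2$ |
|---|---|---|
| $\mathcal P_2$: known regression functions | $k^{-s/(4s+1)}$ | $k^{-2/9}$ |
| $\mathcal P_3$: location-scale model | $k^{-3s/(12s+4)}$ | $k^{-3/14}$ |
| $\mathcal P_4$: covariate-dependent error laws | $k^{-2s/(8s+3)}$ | $k^{-4/19}$ |

The middle line is the main result. The first line follows the classical pattern of Ingster (1987) and is included for comparison.

The index $d$ is the degree of a polynomial. Write $\mu_a(x)=E(Y^a|X=x)$ in one population. Then $\sigma^4=(\mu_2-\mu_1^2)^2$ has degree four in the conditional moments, and degree two if $\mu_1$ is known. In a location-scale model with $\gamma=E\varepsilon^3$, we have $\mu_3=m^3+3m\sigma^2+\gamma\sigma^3$, and hence
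$$\mu_2^2-\tfrac12\mu_1^2\mu_2-\tfrac12\mu_1\mu_3=\sigma^4-\tfrac12\gamma\sigma^3m.\tag{2}$$
The left side has degree three. Our test rests on (2), and the lower bound shows that no other use of the model improves the exponent.

The paper is organized as follows. Section 2 defines the test statistics. Sections 3 and 4 give the upper and lower bounds, which together prove Theorem 1. Section 5 concludes, and the proofs are in the Appendix.

Throughout, limits are taken as $k\to\infty$. Constants implicit in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $s$, $B$, $n$ and fixed auxiliary functions. The $L_2$ norm for Lebesgue measure is $\|\cdot\|_2$.

## 2 The test statistics

Let $\mathcal V$ be the set of variance functions allowed by Assumption A. Fix $v\in\mathcal V$ and consider one population, omitting the index $j$. Put $g_a=f\mu_a$ and $u=\sigma^2-v$, and note that $g_0g_2-g_1^2=f^2\sigma^2$. In $\mathcal P_2$ and $\mathcal P_4$, respectively, we use
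$$\Phi_2(v)=\int_0^1(g_2-vg_0)^2,\qquad \Phi_4(v)=\int_0^1(g_0g_2-g_1^2-vg_0^2)^2 .$$

In $\mathcal P_3$ the last term of (2) must be removed, although $\gamma$ cannot be estimated consistently. Let $\lambda=\frac12v^{1/2}(3\sigma^2-v)$, the linearization of $(\sigma^2)^{3/2}$ at $v$. Divide $[0,1]$ into $q$ equal intervals. On each interval $I$, with $dF=f^3dx$, define
$$A_1=\int_I(u^2-\tfrac12\gamma\sigma^3m)\,dF,\qquad A_2=\int_I\lambda\,dF,\qquad A_3=\int_I\gamma\sigma^3dF,$$
$$A_4=\int_I\lambda m\,dF,\qquad A_5=\int_Iu\,dF,$$
and set
$$\Phi_3(v)=\sum_I\big(A_1A_2+\tfrac12A_3A_4+\Lambda A_5^2\big).$$

**Theorem 2** *There are constants $q$ and $\Lambda$, depending only on $B$, such that $\Phi_d(v)\asymp\|\sigma^2-v\|_2^2$ for $d=2,3,4$, every population allowed in $\mathcal P_d$ and every $v\in\mathcal V$.*

Each $A_i$ is the integral of a homogeneous cubic polynomial in $g_0,\dots,g_3$ whose coefficients are multiples of powers of $v$. Indeed, $f^3=g_0^3$, $f^3m=g_0^2g_1$, and
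$$f^3\sigma^2=g_0(g_0g_2-g_1^2),\qquad f^3m\sigma^2=g_1(g_0g_2-g_1^2),$$
$$f^3\gamma\sigma^3=g_0^2g_3-3g_0g_1g_2+2g_1^3,$$
$$f^3(\sigma^4-\tfrac12\gamma\sigma^3m)=g_0g_2^2-\tfrac12g_1^2g_2-\tfrac12g_0g_1g_3 .$$
Thus $\Phi_d$ is a fixed linear combination of terms with $D$ factors $v^{c_l}g_{a_l}$, $1\le l\le D$. For $d=2,4$, a term is one integral over $I=[0,1]$, and $D=d$. For $d=3$, it is a product of two integrals with three factors each, and $D=6$.

To estimate such a term, divide $I$ into $2^i$ equal cells. Let $\Pi_i(x,x')$ be the kernel of the orthogonal projection onto the piecewise polynomials of degree less than $s$, extended by zero outside $I^2$. Put $\Gamma_i=\Pi_i-\Pi_{i-1}$, with $\Pi_{-1}=0$. Replace the $l$-th factor by
$$x\mapsto Y_l^{a_l}\,v^{c_l}(X_l)\,\Gamma_{i_l}(x,X_l),$$
and sum over the nonnegative integers $i_1,\dots,i_D$ with
$$i_1+\dots+i_D\le dJ,\qquad\text{where } 2^J\asymp k^{1/(2ds+d-1)}.$$
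Doing this for every term in population $j$ gives an estimator $\hat\Phi_{dj}(v)$. Truncated multiresolution expansions of this kind were used for density functionals by Kerkyacharian and Picard (1996) and Tchetgen et al. (2008).

It remains to choose $v$. Draw independent Bernoulli$(1/2)$ labels $\xi_1,\dots,\xi_k$. With $I=[0,1]$ and $2^i\asymp k^{1/6}$, let
$$\hat b_r(x)=\frac2k\sum_{j=1}^k(1-\xi_j)\,\Pi_i(x,X_{j1})\Pi_i(x,X_{j2})\Big\{\frac{(Y_{j1}-Y_{j2})^2}2\Big\}^r,\qquad r=0,1.$$
Let $\hat v$ minimize $\|\hat b_1-v\hat b_0\|_2$ over a finite subset of $\mathcal V$ that is $k^{-1}$-dense in the supremum norm. The test statistics are
$$T_d=\frac1k\sum_{j=1}^k\xi_j\,\hat\Phi_{dj}(\hat v),\qquad d=2,3,4.$$

## 3 Asymptotics for the test statistics

**Theorem 3** *Suppose that $n\ge D$. Over $\mathcal P_d$, the test that rejects $H_0$ when $T_d>r_d^2(\log k)^{11/2}$ has size tending to zero. Its power tends to one uniformly on $\Delta\ge r_d(\log k)^3$.*

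If the errors in $\mathcal P_3$ are known to have third moment zero, $\Phi_3$ can be replaced by $\sum_IA_1=\int f^3u^2$. The same proof then gives the rate $r_3$ from three observations per population.

## 4 Lower bounds for arbitrary tests

**Theorem 4** *For every fixed $n\ge1$ and $d=2,3,4$, $\mathcal R_d(r_d(\log k)^{-3})\to1$. This remains true if all covariates are known to be uniform. For $d=2,3$ the errors may also be restricted to symmetric laws with smooth densities and finite moments of all orders.*

Here is an informal guide to the case $d=3$. Random differences of variance create a covariance between squared responses from the same population. Rapid oscillations of the regression functions can absorb this covariance at separated covariate values. At nearby values they can only exchange it for a covariance between a cubed response and a response.

In $\mathcal P_4$, a skewness that varies with the covariate absorbs this last term. In $\mathcal P_3$ that option is not available, so we imitate skewness by joint oscillations of $m_j$ and $\sigma_j^2$. At the order that matters, the imitation is exposed only by three nearby observations. Each use of it moves the unwanted covariance to twice the distance, which allows finer oscillations at later stages. The process stops at distances of order one, where the oscillations have the length $k^{-1/(6s+2)}$ used by $T_3$.

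## 5 Conclusions

Under Assumption A with $s=2$ and a fixed $n\ge6$, the best separation rate in the location-scale model is $k^{-3/14}$, up to logarithms. Both main features of the model affect the exponent: unknown regression functions worsen it, and independence of errors and covariates improves it. Knowledge of the covariate densities, or of the symmetry of the errors, does not change it.

The tests use $s$ and $B$ and were designed to establish the rates. We have not studied their finite sample behaviour. The exact logarithmic factors remain open. So do the rates in $\mathcal P_3$ for $s<2$, for $n<6$ with skewed errors, and under four error moments only. In the last two cases Theorem 4 still applies.

## 6 Appendix

### 6.1 Preliminary results

**Lemma 5** *Uniformly over $\mathcal P_d$ and $v\in\mathcal V$, the bias of $\hat\Phi_{dj}(v)$ is $O(J^5r_d^2)$ and its second moment is $O(J^5kr_d^4)$.*

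**Proof** It suffices to treat one term. Its factors have bounded $\|\cdot\|_{(s)}$ norms; note that $g_3$ occurs only in $\mathcal P_3$. For such a factor $g$, Taylor's theorem gives $\|g-\Pi_ig\|_\infty\lesssim2^{-is}$. Hence $g=\sum_i\Gamma_ig$, with $\|\Gamma_ig\|_\infty\lesssim2^{-is}$.

Different factors use different observations. The expectation of the estimator is therefore the expansion of the term, truncated at $i_1+\dots+i_D\le dJ$. Since $D\le6$, the bias is at most a constant times
$$\sum_{t>dJ}t^52^{-ts}\lesssim J^52^{-dJs}\asymp J^5r_d^2 .$$

Next, $|\Gamma_i(x,x')|\lesssim2^i$, and $\Gamma_i$ vanishes unless $|x-x'|\lesssim2^{-i}$. Suppose that $i_d$ is the largest of $i_1,\dots,i_d$, and put $t=i_1+\dots+i_{d-1}$. The kernel $\int_I\prod_{l\le d}\Gamma_{i_l}(x,x_l)\,dx$ is $O(2^t)$ and is supported on a set of measure $O(2^{-t})$. Its squared $L_2$ norm is thus $O(2^t)$, and $t\le(d-1)(i_1+\dots+i_d)/d$. For a product of two integrals these bounds multiply.

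Kernels with different multi-indices are orthogonal in $L_2(I^D)$. Since $f$ and $E(Y^6|X)$ are bounded, the second moment is at most a constant times
$$\sum_{t\le dJ}(1+t)^52^{(d-1)t/d}\lesssim J^52^{(d-1)J}\asymp J^5kr_d^4 .\qquad\square$$

The remaining lemmas concern the lower bounds. The covariates are now uniform, and $[0,1]$ is identified with the circle.

Let $\phi$ be the standard normal density. The data $(x_a,y_a)_{a\le n}$ of a population with $m=0$, $\sigma=1$ and normal errors have density $P_0=\prod_a\phi(y_a)$. We write $\|Q\|^2=\int Q^2/P_0$. Remainders in expansions of densities refer to this norm. Put
$$t_a=-\partial/\partial y_a,\qquad p_r(g)=\sum_{a=1}^ng(x_a)t_a^r .$$
Thus $t^r\phi=He_r\phi$, where $He_r$ is the Hermite polynomial of degree $r$. A polynomial in $t_1,\dots,t_n$ that stands alone is understood to act on $P_0$.

With normal errors, regression function $m$ and variance function $1+u$, the density is
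$$P_{m,u}=\exp\{p_1(m)+\tfrac12p_2(u)\}P_0 .$$
For fixed $x$, this is a holomorphic function of the values $m(x_a)\in\mathbb C$ and $|u(x_a)|<1$, with values in $L_2(dy/P_0)$.

A *contrast* is a difference $Q-Q'$ of two mixtures of one-population densities, where all variance functions in $Q'$ equal one. It is *neutral* if those in $Q$ also equal one. A neutral contrast can be multiplied by any number in $[-1,1]$, by mixing both sides with $P_0$ and exchanging them if necessary.

**Lemma 6** *Consider at most five contrasts made of populations allowed in $\mathcal P_d$, whose sum has norm $o(k^{-1/2})$. Suppose that in each of them the random variance function $1+u$ satisfies $Eu=0$ and $|u|\lesssim a$, and that $E\|u\|_2^2\gtrsim a^2$ in at least one. Then $\mathcal R_d(\rho)\to1$ whenever $\rho=o(a)$.*

**Proof** Add copies of $P_0-P_0$ to obtain six contrasts. Let $\bar Q$ and $\bar Q'$ be the averages of their two sides. Since $\bar Q'\ge P_0/6$, the chi-square divergence of $\bar Q$ from $\bar Q'$ is $o(1/k)$. The total variation distance between their $k$-fold products therefore tends to zero.

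Draw $k$ populations independently from either prior. The prior of $\bar Q'$ satisfies $H_0$. Under the prior of $\bar Q$,
$$\Delta^2=\frac1k\sum_j\|u_j\|_2^2-\|\bar u\|_2^2=E\|u\|_2^2+O_p(a^2k^{-1/2}),$$
so $\Delta\ge\rho$ with probability tending to one. $\square$

The next lemma obtains priors from polynomial duality, a device used by Lepski et al. (1999). Masking a variance by a random regression function goes back to Wang et al. (2008). Put $R=\lceil\log_2k\rceil$.

**Lemma 7** *Let $\eta_1,\dots,\eta_4$ and $u$ be random functions with $\|\eta_i\|_{(s)}\le1$, $\|u\|_{(s)}\le1/2$ and $|u|\le a$.*

*(a) If $|c|\le R^{-4}$, there is a neutral contrast with normal errors equal to $cE\prod_{i=1}^4p_1(\eta_i)+O(k^{-2})$.*

*(b) There is a contrast with normal errors and variance function $1+Su$, where $S$ is a fair sign independent of $u$, equal to*
$$\frac{E\,p_2(u)p_1(\eta_1)p_1(\eta_2)}{2R^2}+\frac{E\,p_2(u)^2}8+O\big(k^{-2}+a^3+a^2E\{\|\eta_1\|_\infty+\|\eta_2\|_\infty\}\big).$$
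*Its regression functions vanish if $\eta_1=\eta_2=0$.*

*(c) For small $|\tau|$, there is a neutral contrast in $\mathcal P_2$, with symmetric errors, equal to $\tau p_4(1)+O(\tau^2)$.*

*(d) If $\tau$ is a random function bounded by a small number $\tau_0$, there is a neutral contrast in $\mathcal P_4$ equal to $R^{-1}E\,p_3(\tau)p_1(\eta_1)+O(k^{-2}+\tau_0^2)$.*

**Proof** Bernstein's inequality gives $|g'(0)|\le R\sup_{[-1,1]}|g|$ for polynomials $g$ of degree at most $R$. By the Hahn–Banach and Riesz theorems, the functional $g'(0)/R$ on these polynomials is represented by a signed measure on $[-1,1]$ of total variation at most one. Place any remaining mass at zero with a fair sign. This gives variables $S\in\{-1,1\}$ and $Z\in[-1,1]$ with
$$E(SZ^r)=R^{-1}1\{r=1\},\qquad0\le r\le R.$$
Take copies $(S_i,Z_i)$, independent of each other and of the random functions.

(a) Let $m=\sum_{i\le4}Z_i\eta_i$. By Cauchy's estimates, the coefficient of $Z^\alpha$ in the Taylor series of $P_{m,0}$ is $O(4^{-|\alpha|})$. Hence
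$$E(S_1S_2S_3S_4P_{m,0})=R^{-4}E\prod_ip_1(\eta_i)+O(4^{-R}).$$
The product of the signs is fair, so the left side is one half of a neutral contrast. Now multiply by $cR^4$.

(b) Let $m=Z_1\eta_1+Z_2\eta_2$ and $S=S_1S_2$. Taylor's formula gives
$$P_{m,Su}-P_{m,0}=\tfrac12Sp_2(u)P_{m,0}+\tfrac18p_2(u)^2P_0+O(a^3+a^2\|m\|_\infty).$$
Take expectations and treat the first term as in (a).

(c) Since $He_4\ge-6$, the function $(1+|\tau|He_4)\phi$ is a density for small $|\tau|$, and it satisfies Assumption A(iv). Compare its $n$-fold product with $P_0$, exchanging the sides if $\tau<0$.

(d) Take $m=Z_1\eta_1$ and the conditional error density $\{1+S_1\tau(x)He_3+\tau(x)^2He_6\}\phi$. For small $\tau_0$ this is positive, because $He_6-\frac12He_3^2$ is bounded below, and it satisfies Assumption A(iv). The density of the data is $\{1+S_1p_3(\tau)\}P_{m,0}+O(\tau_0^2)$. Subtract $P_{m,0}$ and take expectations. $\square$

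For a kernel $G$ of $r$ variables, write
$$\langle G\rangle_{i_1\dots i_r}=\sum_{a_1,\dots,a_r}G(x_{a_1},\dots,x_{a_r})\,t_{a_1}^{i_1}\cdots t_{a_r}^{i_r}.$$
Let $[G]_{i_1\dots i_r}$ be the same sum over distinct indices. By the triangle inequality,
$$\|[G]_{i_1\dots i_r}\|\lesssim\|G\|_2 .\tag{3}$$
For a symmetric kernel $M$, inclusion–exclusion gives Newton's identity
$$\begin{aligned}[M]_{1111}={}&\langle M\rangle_{1111}-6\langle M(x,x,y,z)\rangle_{211}+3\langle M(x,x,y,y)\rangle_{22}\\&+8\langle M(x,x,x,y)\rangle_{31}-6\langle M(x,x,x,x)\rangle_4 .\end{aligned}\tag{4}$$

The kernels in the next lemma are real and translation invariant. Their Fourier coefficients are therefore carried by the integer vectors with $\omega_1+\dots+\omega_r=0$. An even function $U(z)$ is identified with the kernel $U(x_1-x_2)$. Put $N(\omega)=(1+2\pi|\omega|)^s$. For kernels $M$ and $C$ of four and three variables, define
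$$|M|_*=\sum|\hat M|\prod_{i=1}^4N(\omega_i),\qquad C^*(\omega)=\sum_{\omega_2+\omega_3=-\omega}|\hat C(\omega,\omega_2,\omega_3)|N(\omega_2)N(\omega_3),$$
$$|C|_*=\sum_\omega C^*(\omega),\qquad C^\dagger=\sum|\hat C|\{N(\omega_2)+N(\omega_3)\}.$$

**Lemma 8** *For all small $w>0$ there are kernels $U,C_1,C_2,M$ and a number $\kappa=O(1)$ such that*
$$\big\|\langle U\rangle_{22}+\langle C_1+C_2\rangle_{211}+\langle M\rangle_{1111}+\kappa p_4(1)\big\|\lesssim w^7\log(1/w),\tag{5}$$
*and the following hold:*

- *(i) $\hat U\ge0$, $U(0)\asymp1$, and $\hat U,C_1^*,C_2^*$ vanish for $|\omega|>w^{-10}$;*
- *(ii) $|M|_*\lesssim w^{-21s}$ and $C_1^\dagger+C_2^\dagger\lesssim w^{-7s}$;*
- *(iii) $|C_1|_*\lesssim w^{-10s}$ and $C_1^*\lesssim w^{-10s-2}\hat U$;*
- *(iv) $|C_2|_*\lesssim w^{2-10s}$ and $\max C_2^*\lesssim w^{7-10s}$.*

**Proof** Put $h=w^5$ and $L=w^4$. Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$, and write $\chi_b(z)=\chi(z/b)$.

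Call a function a *bump with scales* $(b_1,\dots,b_r)$ if it vanishes unless all $|z_i|\le5b_i$ and its derivative of each order $\alpha$ is $O(b^{-\alpha})$. Integration by parts bounds its Fourier coefficients by a constant times $\prod_ib_i(1+b_i|\omega_i|)^{-\nu}$, for every $\nu$.

Let $\delta\le\ell$. Suppose that $M$ and $C$, as functions of the differences $x_i-x_1$, are bumps with scales $(\delta,\delta,\ell)$ and $(\delta,\ell)$. Summing the coefficient bounds gives, for every $\nu$,
$$|M|_*\lesssim\delta^{-3s}\ell^{-s},\qquad C^*(\omega)\lesssim(\delta\ell)^{-s}\,\delta(1+\delta|\omega|)^{-\nu},\qquad C^\dagger\lesssim\delta^{-s}.\tag{6}$$
For the middle bound we used $1+\delta|\omega_2+\omega_3|\le(1+\delta|\omega_2|)(1+\ell|\omega_3|)$.

Let $\zeta$ be smooth and even, supported in $[-1,1]$, with $\zeta(0)=1$ and nonnegative Fourier transform. Let $\zeta_1$ be the product of $\zeta$ and the function with Fourier transform $(1+\omega^2)^{-2s-3}$, normalized by $\zeta_1(0)=1$. Then $\zeta_1\in C^{4s+4}$, and its transform is of exact order $(1+|\omega|)^{-4s-6}$. Set
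$$K(z)=\zeta(z/L),\qquad W(z)=\zeta_1(z/h),\qquad U=K+w^2W .$$
Thus $\hat K\ge0$ and $\hat W(\omega)\asymp h(1+h|\omega|)^{-4s-6}$. Decompose
$$U=G+V+(1+w^2)\chi_h^4,\qquad G=K(1-\chi_h^4),\qquad V=(K-1)\chi_h^4+w^2(W-\chi_h^4).$$
We cancel the three parts in turn.

*Step 1: the part $G$.* Let $\psi=\chi_{h/8}$ and consider
$$\sum_{a\ne b,\ c\ne e}G(x_a-x_c)\psi(x_a-x_b)\psi(x_c-x_e)\,t_at_bt_ct_e .$$
Since $G=0$ on $[-h,h]$, only terms with four distinct indices survive. By (3), the norm of this sum is $O(hL^{1/2})=O(w^7)$. Since $\psi(0)=1$, the sum also equals
$$\langle G\rangle_{22}-2\langle C\rangle_{211}+\langle M\rangle_{1111},$$
with $C=G(x_1-x_2)\psi(x_2-x_3)$ and $M=G(x_1-x_3)\psi(x_1-x_2)\psi(x_3-x_4)$.

The function $K\chi_h^4$ is a bump with scale $h$. For $|\omega|>1/h$ we have $\hat K(\omega)\lesssim h(h|\omega|)^{-\nu}$ for every $\nu\ge1$. Hence $(1+h|\omega|)^{2s}|\hat G(\omega)|\lesssim\hat K(\omega)+\hat W(\omega)$. The Fourier coefficients of $C$ and $M$ are products of those of $G$ and $\psi$, so
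$$C^*\lesssim h^{-2s}(\hat K+\hat W),\qquad C^\dagger\lesssim h^{-s},\qquad |M|_*\lesssim h^{-4s}.$$
The kernel $-2C$ is assigned to $C_1$.

*Step 2: the part $V$.* The function $V$ is even, is supported in $[-2h,2h]$, and vanishes at zero. Since $\zeta'(0)=0$ and $h/L=w$, the function $z\mapsto w^{-2}V(hz)$ is bounded in $C^{4s+4}$. Put
$$C=\frac{V(x_2-x_1)}{x_2-x_1}\,(x_3-x_1)\chi_{2h}(x_3-x_1).$$
This kernel vanishes if $x_2=x_1$ or $x_3=x_1$, and equals $V(x_2-x_1)$ if $x_2=x_3$. Therefore
$$\langle V\rangle_{22}-\langle C\rangle_{211}=-[C]_{211},$$
which has norm $O(w^2h)=O(w^7)$.

The kernel $w^{-2}C$ satisfies the conditions for a bump with scales $(h,h)$, up to order $4s+3$ in the first variable and to all orders in the second. It therefore satisfies the last two bounds of (6), with $\nu=3s+3$. The kernel $-C$ is assigned to $C_2$.

*Step 3: the part $\chi_h^4$.* Apply (4) to $M=\prod_{i<j}\chi_h(x_i-x_j)$. The left side has norm $O(h^{3/2})=O(w^7)$. The right side is
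$$3\langle\chi_h^4\rangle_{22}+8\langle\chi_h^3\rangle_{31}-6\langle C\rangle_{211}+\langle M\rangle_{1111}-6p_4(1),$$
where $C=M(x,x,y,z)$. Both kernels satisfy (6) with $\delta=\ell=h$, and the resulting multiple of $C$ is assigned to $C_1$. It remains to cancel $\langle\chi_h^3\rangle_{31}$.

*Step 4: the cascade.* Let $\ell_i=2^ih$ for $0\le i\le i_*$, where $\ell_{i_*}\in[1/40,1/20)$. Write $\chi_h^3=\sum_{i\le i_*}G_i$, with
$$G_i=\chi_{\ell_i}^3-\chi_{\ell_{i+1}}^3\quad(i<i_*),\qquad G_{i_*}=\chi_{\ell_{i_*}}^3 .$$
Put $\delta_i=\frac12\min(h,w^7\ell_i^{-1/2})$ and
$$M_i(x_1,x_2,x_3,x_4)=\frac13\sum_{r=1}^3G_i(x_r-x_4)\prod_{1\le j<j'\le3}\chi_{\delta_i}(x_j-x_{j'}).$$
This is a bump with scales $(\delta_i,\delta_i,\ell_i)$, symmetric in its first three variables. Inclusion–exclusion in those variables gives
$$\sum_{a,b,c\ \rm distinct}\ \sum_eM_i(x_a,x_b,x_c,x_e)\,t_at_bt_ct_e=\langle M_i\rangle_{1111}-3\langle M_i(x,x,y,z)\rangle_{211}+2\langle G_i\rangle_{31}.$$
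For $i<i_*$, $G_i$ vanishes on $[-2\delta_i,2\delta_i]$, so the terms with $e\in\{a,b,c\}$ are zero. The left side then has norm $O(\delta_i\ell_i^{1/2})=O(w^7)$. For $i=i_*$, those terms add $O(\delta_{i_*})=O(w^7)$. Summing over the $O(\log(1/w))$ levels cancels $\langle\chi_h^3\rangle_{31}$ with the error allowed in (5).

The multiple of $M_i(x,x,y,z)$ is assigned to $C_1$ if $\ell_i\le L$, and to $C_2$ otherwise. We now apply (6).

- If $\ell_i\le L$, then $\delta_i=h/2$. Together these levels add $O(h^{-4s})$ to $|M|_*$ and $O(h^{-2s}\hat W)$ to $C_1^*$.
- If $\ell_i>L$, then $\delta_i^{-3s}\ell_i^{-s}\asymp w^{-21s}\ell_i^{s/2}$ and $(\delta_i\ell_i)^{-s}\asymp w^{-7s}\ell_i^{-s/2}$. Together these levels add $O(w^{-21s})$ to $|M|_*$, $O(w^{-9s})$ to $|C_2|_*$, and $O(hw^{-9s})$ to $\max C_2^*$.
- All levels together add $O(\sum_i\delta_i^{-s})=O(w^{-7s})$ to $C_1^\dagger+C_2^\dagger$.

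Combining the four steps, with bounded coefficients, proves (5) and (ii). It also gives $C_1^*\lesssim w^{-10s}(\hat K+\hat W)$, which implies (iii). Property (iv) follows because $w^{-9s}\le w^{2-10s}$ for $s\ge2$.

Finally, the decay bounds above give $\sum_{|\omega|>w^{-10}}(\hat U+C_1^*+C_2^*)(\omega)=O(w^7)$. Delete from $U$, $C_1$ and $C_2$ the Fourier terms with $|\omega_1|>w^{-10}$. This changes the kernels by $O(w^7)$ uniformly, preserves (5) and (ii)–(iv), and gives (i). $\square$

### 6.2 Proofs of main results

**Proof of Theorem 2** In their respective models, $\Phi_2=\int f^2u^2$ and $\Phi_4=\int f^4u^2$, so only $d=3$ needs an argument. Fix $I$. By the definitions,
$$A_1A_2+\tfrac12A_3A_4=A_2\int_Iu^2dF-\frac\gamma2\int_I\!\int_I\sigma^3(x)\lambda(y)\{m(x)-m(y)\}\,dF(x)\,dF(y).$$
By antisymmetry, $\sigma^3(x)$ may be replaced by $\sigma^3(x)-\lambda(x)$, which is $O(u(x)^2)$ by Taylor's theorem. Also $\gamma$ and $\lambda$ are bounded, and $|m(x)-m(y)|\le B/q$. Hence
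$$A_1A_2+\tfrac12A_3A_4=\{A_2+O(F(I)/q)\}\int_Iu^2dF,\tag{7}$$
with a constant depending only on $B$.

If $|u|\le1/(3B)$ on $I$, then $\lambda\ge\frac12B^{-3/2}$ there. For large $q$, (7) is then at least a positive multiple of $F(I)\int_Iu^2dF$.

Otherwise, for $q\ge12B^2$, the function $u$ has constant sign on $I$ and $1/(6B)\le|u|\le B$. Thus $A_5^2\ge F(I)\int_Iu^2dF/(36B^4)$. Since (7) is $O(F(I)\int_Iu^2dF)$, a large $\Lambda$ gives the same lower bound for the whole summand.

The matching upper bound follows from (7) and the Cauchy–Schwarz inequality. Once $q$ is fixed, $F(I)\asymp1$, and summing over $I$ completes the proof. $\square$

**Proof of Theorem 3** Condition on the labels and on the populations with $\xi_j=0$. Then $\hat v$ is fixed and the summands of $T_d$ are independent. Lemma 5 and Chebyshev's inequality give, uniformly over $\mathcal P_d$,
$$T_d=\frac1k\sum_j\xi_j\Phi_{dj}(\hat v)+O_p\{r_d^2(\log k)^5\},\tag{8}$$
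where $\Phi_{dj}$ is the functional of population $j$.

Suppose that $H_0$ holds with common variance $\sigma_0^2$, and put $b=k^{-1}\sum_jf_j^2\ge B^{-2}$. As estimators of $b$ and $b\sigma_0^2$, the functions $\hat b_0$ and $\hat b_1$ have bias $O(2^{-2i})$ and variance $O(2^{2i}/k)$, uniformly in $x$. Their $L_2$ errors are thus $O_p(k^{-1/3})$. The definition of $\hat v$ gives $\|b(\hat v-\sigma_0^2)\|_2=O_p(k^{-1/3})$. By Theorem 2, the first term of (8) is $O_p(k^{-2/3})=o_p(r_d^2)$, so the size tends to zero.

Under an alternative, put $u_j=\sigma_j^2-\bar\sigma^2$. For every $v$,
$$\sum_j\xi_j\|\sigma_j^2-v\|_2^2\ \ge\ \sum_j\xi_j\|u_j\|_2^2-\frac{\|\sum_j\xi_ju_j\|_2^2}{\sum_j\xi_j}.$$
The first term on the right has mean $k\Delta^2/2$ and variance $O(k\Delta^2)$. The second is $O_p(\Delta^2)$, because $\sum_ju_j=0$. Since $k\Delta^2\to\infty$, the right side exceeds $k\Delta^2/3$ with probability tending to one, uniformly. By Theorem 2, the first term of (8) is then at least a positive multiple of $\Delta^2\ge r_d^2(\log k)^6$, and the power tends to one. $\square$

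**Proof of Theorem 4** In each case we construct contrasts for Lemma 6.

*The case $d=3$.* Apply Lemma 8 with $w=k^{-1/(42s+14)}$, and put $\theta=w^{21s}R^{-5}$. Then
$$\theta^{1/2}=r_3R^{-5/2},\qquad k^{1/2}\theta w^7=R^{-5}.\tag{9}$$
We shall reproduce $\theta$ times the expression in (5) by five contrasts.

Let $G$ be a real kernel of $r\ge2$ variables and $\omega$ a frequency vector. Draw phases $\vartheta_1,\dots,\vartheta_r$ uniformly, subject to $\sum_i\vartheta_i=\arg\hat G(\omega)$ modulo $2\pi$. Each phase is then uniform, and the functions $c_i(x)=\cos(2\pi\omega_ix+\vartheta_i)$ satisfy
$$E\prod_ic_i(x_i)=2^{1-r}\cos\{2\pi\omega\cdot x+\arg\hat G(\omega)\}.\tag{10}$$
The functions $\eta_i=c_i/N(\omega_i)$ satisfy $\|\eta_i\|_{(s)}\le1$.

For $M$, draw $\omega$ with probability proportional to $|\hat M(\omega)|\prod_iN(\omega_i)$. By (10),
$$\theta\langle M\rangle_{1111}=8\theta|M|_*\,E\prod_ip_1(\eta_i).$$
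Since $\theta|M|_*\lesssim R^{-5}$, Lemma 7(a) reproduces this up to $O(k^{-2})$.

For $C\in\{C_1,C_2\}$, draw $\omega$ with probability proportional to $|\hat C(\omega)|N(\omega_2)N(\omega_3)$. Then $\langle C\rangle_{211}=4|C|_*E\,p_2(c_1)p_1(\eta_2)p_1(\eta_3)$. Apply Lemma 7(b) to $\eta_2,\eta_3$ and $u=ac_1$, where $a=8R^2\theta|C|_*\lesssim\theta^{1/2}$. This is permitted, because $|\omega_1|\le w^{-10}$ gives
$$\|u\|_{(s)}\lesssim\theta^{1/2}w^{-10s}\to0.\tag{11}$$
The resulting contrast has leading part $\theta\langle C\rangle_{211}+\theta\langle U_C\rangle_{22}$, where
$$\hat U_C=4R^4\theta|C|_*\,C^*\ge0 .$$
By Lemma 8(ii)–(iv), its remainder is at most a constant times
$$k^{-2}+\theta^{3/2}+R^4\theta^2|C|_*C^\dagger\lesssim\theta w^7,$$
since $R^4\theta|C|_*C^\dagger\lesssim w^{21s-10s-7s}\le w^8$.

We next account for the two extra kernels $U_C$. By Lemma 8(iii),
$$\hat U_{C_1}\lesssim R^{-1}w^{s-2}\hat U .$$
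For large $k$, the kernel $U'=U-U_{C_1}$ therefore satisfies $\frac12\hat U\le\hat U'\le\hat U$. Draw $\omega$ with probability $\hat U'(\omega)/U'(0)$ and an independent uniform phase $\vartheta$, and put
$$u(x)=4\{\theta U'(0)\}^{1/2}\cos(2\pi\omega x+\vartheta).$$
This function satisfies (11), and $E\|u\|_2^2\asymp\theta$. Lemma 7(b), with zero regression functions, gives a contrast equal to $\theta\langle U'\rangle_{22}+O(\theta w^7)$.

By Lemma 8(iv), $\sum\hat U_{C_2}\lesssim w^{s+4}$ and $\max\hat U_{C_2}\lesssim w^{s+9}$. Hence $\|U_{C_2}\|_2^2\lesssim w^{17}$, and (3) gives
$$\langle U_{C_2}\rangle_{22}=U_{C_2}(0)\,p_4(1)+O(w^7).$$
The fifth contrast is given by Lemma 7(c) with $\tau=\theta\{\kappa-U_{C_2}(0)\}$.

The five contrasts add up to $\theta$ times the expression in (5), plus $O(\theta w^7)$. By (9), the norm of the sum is $O(k^{-1/2}R^{-4})$. Lemma 6 applies with $a=\theta^{1/2}$, and $r_3(\log k)^{-3}=o(a)$.

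*The cases $d=2$ and $d=4$.* One scale suffices here. Let $\beta\ne0$ be smooth and supported in $(0,1)$, with $\|\beta\|_{(s)}\le1$. Let $1/h$ be an integer, and divide the circle into arcs of length $h$, starting from a uniform random point. Let $\beta_b$ be the copy of $\beta$ rescaled to the $b$-th arc, and put $p_{r,b}=p_r(\beta_b^r)$. The random starting point gives $E\sum_bp_{4,b}=p_4(1)\int\beta^4$.

We use functions of the form $\sum_b\pm\beta_b^r$, with signs independent across arcs. When several such functions enter one application of Lemma 7, their signs on each arc are uniform subject to having product one. In the expectation of the product of all of them, only terms from a common arc survive.

For $d=2$, let $h\asymp k^{-1/(4s+1)}$, $a=h^s/R$ and $u=a\sum_b\pm\beta_b^2$, with fair signs. Parts (b) and (c) of Lemma 7, with zero regression functions, give contrasts with sum
$$\frac{a^2}8E\sum_b(p_{2,b}^2-p_{4,b})+O(a^3+k^{-2}).$$
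The main term involves two distinct points at distance at most $h$. By (3), the norm of the sum is $O(a^2h^{1/2})=o(k^{-1/2})$. Lemma 6 applies with $a\asymp r_2/R$.

For $d=4$, let $h\asymp k^{-1/(8s+3)}$ and $a=2h^{2s}/R^2$, and take
$$u=-a\sum_b\pm\beta_b^2,\qquad\eta_i=h^s\sum_b\pm\beta_b,\qquad\tau=\frac{Ra^2}{3h^s}\sum_b\pm\beta_b^3 .$$
Apply Lemma 7(a) with $c=1/(6R^4)$, parts (b) and (d) with these functions, and part (c) with the constant $-\frac14a^2\int\beta^4$. The four contrasts have sum
$$\frac{a^2}{24}E\sum_b\big(p_{1,b}^4-6p_{1,b}^2p_{2,b}+3p_{2,b}^2+8p_{1,b}p_{3,b}-6p_{4,b}\big)+O(a^2h^s+k^{-2}).$$
By (4), the main term involves four distinct points in one arc. By (3) and $s\ge2$, the norm of the sum is $O(a^2h^{3/2})=o(k^{-1/2})$. Lemma 6 applies with $a\asymp r_4/R^2$.

All the covariates used are uniform. For $d=2,3$, the only error densities used are $\phi$ and $(1+|\tau|He_4)\phi$. This proves the remaining assertions. $\square$
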